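# A one-step proof of the Roberts–Tweedie bounds on regeneration times

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a Markov chain satisfy the one-step minorisation $P(x,\cdot)\ge\varepsilon\varphi(\cdot)$, $x\in C$, and let $T$ be its first regeneration time. Roberts and Tweedie (1999) bounded the generating function of $T$ in terms of return times to $C$. They deduced explicit bounds when some $V\ge1$ satisfies $PV\le\lambda V$ off $C$, with $\lambda<1$, and $PV$ is bounded on $C$. We prove these results, with the same or better constants, by summing a single one-step inequality. The proof needs no decomposition into excursions, no count of visits to $C$ and no hitting-time estimate. When $V=1$ on $C$, we also give a short proof that the resulting rate strictly improves those of Rosenthal and of Meyn and Tweedie.

*Keywords:* Regeneration times; Drift and minorisation; Geometric ergodicity; Killed chains; Computable bounds

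## 1. Introduction

Explicit convergence rates for Markov chains on general spaces are commonly derived from a drift condition and a minorisation condition (Meyn and Tweedie, 1994; Rosenthal, 1995; Douc et al., 2004). A central step is to turn these conditions into a bound on a regeneration time. The standard result of this kind is due to Roberts and Tweedie (1999), whose paper we refer to as RT.

In Section 2 we give a short, self-contained proof of their bounds, and in Section 3 a short proof of their comparison with earlier rates. Sections 4 and 5 derive the forms used for shift coupling and for convergence in total variation.

Let $P$ be a transition kernel on a measurable space $\mathsf X$; irreducibility and recurrence are not assumed. Write $\mathsf P_\mu$ and $\mathsf E_\mu$ for probability and expectation when the chain $\{X_n\}$ has initial law $\mu$. All sets and functions are measurable. We fix a non-empty set $C$, a probability measure $\varphi$ and a constant $0<\varepsilon<1$ such that

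$$P(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C. \tag{1}$$

The easier case $\varepsilon=1$ is covered after Theorem 2.3.

We use the splitting of Nummelin (1978) and Athreya and Ney (1978). Whenever $X_n=x\in C$, a fresh coin with success probability $\varepsilon$ is tossed. The state $X_{n+1}$ is drawn from $\varphi$ after a success, and from

$$R(x,\cdot)=\frac{P(x,\cdot)-\varepsilon\varphi(\cdot)}{1-\varepsilon}$$

after a failure. If the first success occurs at time $n$ then $T=n+1$; if there is none then $T=\infty$.

A step without regeneration is described by the sub-Markov kernel $Q$ which equals $P$ off $C$ and $(1-\varepsilon)R$ on $C$. Thus $\mathsf P_\mu[X_n\in\cdot\,,\,T>n]=\mu Q^n$, and so

$$\mathsf P_\mu[T>n]=\mu Q^n(\mathsf X),\qquad \mathsf P_\mu[T=n+1]=\varepsilon\,\mu Q^n(C). \tag{2}$$

These classical identities (see Nummelin, 1984) are the only facts about $T$ used in Section 2.

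The closest earlier arguments show that a fractional power of the drift function contracts in one step (Qin and Hobert, 2019; Hervé and Ledoux, 2024). Such a contraction gives a geometric tail. Our observation is that the inequality has some slack on $C$, and that by Eq. (2) this slack sums to a multiple of the generating function of $T$. Keeping it gives the theorems of RT with their exact constants. We compare the proofs in more detail at the end of Section 2.

## 2. Bounds on generating functions and tails

Put $H_\mu(\beta)=\mathsf E_\mu[\beta^T]$. All our bounds on $T$ come from the following inequality.

**Theorem 2.1.** *Let $\beta>1$ and $0\le\theta\le1$, and suppose that $W:\mathsf X\to[1,\infty]$ satisfies*

$$\beta\,QW\le W\ \text{ off } C,\qquad \beta\,QW\le\theta\ \text{ on } C. \tag{3}$$

*Then for every $\mu$ and every $n\ge0$,*

$$\beta^n\,\mathsf P_\mu[T>n]+\frac{1-\theta}{\beta\varepsilon}\,\mathsf E_\mu[\beta^T;\,T\le n]\le\mu(W). \tag{4}$$

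*In particular $\mathsf P_\mu[T>n]\le\mu(W)\beta^{-n}$, and if $\theta<1$ then $H_\mu(\beta)\le\beta\varepsilon\mu(W)/(1-\theta)$.*

**Proof.** We may assume $\mu(W)<\infty$. Since $W\ge1$ on $C$, Eq. (3) gives

$$\beta\,QW+(1-\theta)\mathbb 1_C\le W. \tag{5}$$

Set $a_k=\beta^k\mu Q^k(W)$. Integrating Eq. (5) against $\beta^k\mu Q^k$ and using Eq. (2), we get

$$a_{k+1}+\frac{1-\theta}{\varepsilon}\,\beta^k\,\mathsf P_\mu[T=k+1]\le a_k.$$

Sum over $0\le k<n$. Since $a_0=\mu(W)$ and $a_n\ge\beta^n\mathsf P_\mu[T>n]$, this gives Eq. (4). The tail bound follows and shows that $T<\infty$ almost surely. Letting $n\to\infty$ then bounds $H_\mu(\beta)$. □

We make two choices of $W$. For the first, let $\sigma_C=\inf\{n\ge0:X_n\in C\}$ and $\tau_C=\inf\{n\ge1:X_n\in C\}$. In the notation of RT, put

$$\hat G_\mu(\beta)=\mathsf E_\mu[\beta^{\sigma_C}],\qquad G_*(\beta)=\sup_{x\in C}\ \beta\int R(x,\mathrm dy)\,\mathsf E_y[\beta^{\sigma_C}].$$

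Thus $G_*$ is the worst-case generating function of $\tau_C$ after a failed toss. The next result is Theorem 2.1 of RT.

**Theorem 2.2.** *If $\beta>1$ and $(1-\varepsilon)G_*(\beta)<1$, then for every $\mu$*

$$H_\mu(\beta)\le\frac{\beta\varepsilon\,\hat G_\mu(\beta)}{1-(1-\varepsilon)G_*(\beta)}. \tag{6}$$

**Proof.** Take $W(x)=\mathsf E_x[\beta^{\sigma_C}]$ and $\theta=(1-\varepsilon)G_*(\beta)$ in Theorem 2.1. Off $C$, conditioning on the first step gives $\beta QW=\beta PW=W$. On $C$, the definition of $G_*$ gives $\beta QW=(1-\varepsilon)\beta RW\le\theta$. □

For the second choice, suppose that $V:\mathsf X\to[1,\infty)$ and $0<\lambda<1$ satisfy the drift condition

$$PV\le\lambda V\ \text{ off } C,\qquad A:=\sup_{x\in C}PV(x)<\infty. \tag{7}$$

This holds with $A\le\lambda d+b$ if $PV\le\lambda V+b\mathbb 1_C$ and $d=\sup_CV<\infty$. Define

$$J=\frac{A-\varepsilon}{\lambda},\qquad J_\varepsilon=\frac{J}{1-\varepsilon},\qquad r(\beta)=\frac{\log\beta}{\log\lambda^{-1}},\qquad \theta(\beta)=(1-\varepsilon)J_\varepsilon^{\,r(\beta)}.$$

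Since $A\ge1$, we have $J_\varepsilon\ge\lambda^{-1}>1$. Hence $\theta(\beta)$ increases strictly from $1-\varepsilon$ to $J$ as $\beta$ runs over $[1,\lambda^{-1}]$. Let $\beta_{RT}$ be the largest $\beta$ in this interval with $\theta(\beta)\le1$. Explicitly,

$$\beta_{RT}=\lambda^{-1}\ \text{ if } J<1,\qquad \log\beta_{RT}=\frac{\log\lambda\,\log(1-\varepsilon)}{\log J-\log(1-\varepsilon)}\ \text{ if } J\ge1. \tag{8}$$

Part (a) below is Theorem 2.3 of RT, together with the explicit bound given by their Theorems 2.1 and 2.2. Part (b) is their tail bound in the sharper form due to Jerison (2019, Theorem 1.7).

**Theorem 2.3.** *Assume Eqs. (1) and (7), and let $\mu(V)<\infty$.*

(a) *For $1<\beta<\beta_{RT}$, and also for $\beta=\beta_{RT}$ if $J<1$,*

$$H_\mu(\beta)\le\frac{\beta\varepsilon\,\mu(V)^{r(\beta)}}{1-(1-\varepsilon)J_\varepsilon^{\,r(\beta)}}. \tag{9}$$

*In particular, $H_\mu$ has radius of convergence at least $\beta_{RT}$.*

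(b) *For $1<\beta\le\beta_{RT}$ and all $n\ge0$,*

$$\mathsf P_\mu[T>n]\le\mu(V)^{r(\beta)}\beta^{-n}. \tag{10}$$

**Proof.** Write $r=r(\beta)\in(0,1]$, so that $\beta=\lambda^{-r}$, and take $W=V^r$. On $C$ we have $(1-\varepsilon)RV=PV-\varepsilon\varphi(V)\le A-\varepsilon$, that is, $RV/\lambda\le J_\varepsilon$. Jensen's inequality gives $\mu(W)\le\mu(V)^r$ and

$$\beta\,QW\le(PV/\lambda)^r\le W\ \text{ off } C,\qquad \beta\,QW\le(1-\varepsilon)(RV/\lambda)^r\le\theta(\beta)\ \text{ on } C.$$

Now apply Theorem 2.1, noting that $\theta(\beta)<1$ in (a) and $\theta(\beta)\le1$ in (b). □

The same proofs cover two boundary cases. If $\varepsilon=1$ then $Q=0$ on $C$, and we take $\theta=0$ and $\beta_{RT}=\lambda^{-1}$. Eq. (6) is trivial at $\beta=1$, and it also holds for $0<\beta<1$ with $\beta^\infty=0$: the summation then needs only $W\ge0$ everywhere and $W\ge1$ on $C$.

Equality can occur in Eq. (9), as a chain similar to that in Qin and Hobert (2020, Theorem 5) shows. On $\{0,\dots,m-1\}$ take $C=\{0\}$, $\varphi=\delta_0$ and $R(0,\cdot)=\delta_{m-1}$, and let the chain step down by one outside $C$. With $V(x)=\lambda^{-x}$ we have $J_\varepsilon=\lambda^{-m}$. Starting from $x$, we have $T=1+x+mN$, where $N$ is the number of failed tosses. Both sides of Eq. (9) therefore equal $\varepsilon\beta^{1+x}/[1-(1-\varepsilon)\beta^m]$.

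We know of three earlier approaches to these bounds.

(i) *Excursions.* RT decompose $T$ according to the index of the first successful toss. They bound the conditional generating functions by induction over successive returns to $C$, and sum the resulting series. They then insert a known hitting-time estimate and apply Jensen's inequality; the exponent $r(\beta)$ and the bound on $RV$ used above are theirs. Their tail bound needs a further hazard-rate argument and an optimisation over $\beta$. Jerison's proof of Eq. (10), which also covers multi-step minorisation, likewise passes through the hitting time of $C$. In our proof of Theorem 2.3, hitting times do not appear.

(ii) *Counting visits.* Rosenthal (2002) and Douc et al. (2004) obtain the rate $\beta_{RT}$ for coupled chains from a supermartingale involving the number of visits to the small set. They treat separately the events that this number is below and above a threshold, which must then be chosen. Here there is no counter and no threshold.

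(iii) *One-step contraction.* Hölder's inequality is used to combine drift with local contraction by Hairer et al. (2011), Butkovsky (2014), Qin and Hobert (2019) and Qin (2024, Theorem 1.3.5). Hervé and Ledoux (2024) work with $Q$ itself and obtain $QV^r\le\lambda^rV^r$ for a suitable $r$. This is Eq. (5) without the term $(1-\theta)\mathbb 1_C$. Taken alone, our proof of Eq. (10) is this known argument with the constants of RT, and we claim no novelty for it.

Summing the tail bound does not recover Eq. (9). For example, when $J<1$ the resulting series diverges at $\beta=\lambda^{-1}$, where Eq. (9) is finite. The extra term in Eq. (5) is what supplies Eqs. (6) and (9). The telescoping sum itself is the familiar one behind the Comparison Theorem of Meyn and Tweedie (1993, Ch. 14).

## 3. Ordering of the rates

As in Section 3 of RT, suppose here that $V=1$ on $C$ and $PV\le\lambda V+b\mathbb 1_C$, so that $1\le A\le\lambda+b$. The rates which RT extract from Meyn and Tweedie (1994) and Rosenthal (1995) are defined by

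$$\beta_{\rm MT}^{-1}=\frac{\lambda\varepsilon+b}{\varepsilon+b},\qquad \beta_{\rm Ros}^{-1}=\inf_{0<s<1}\max\{(1-\varepsilon)^s,\ \lambda^{1-s}A^s\}. \tag{11}$$

The following is Theorem 3.1 of RT. The first paragraph of the proof follows theirs. The second replaces their chain of logarithmic estimates (their Eqs. (26)–(30)) by one choice of $s$.

**Theorem 3.1.** *Under these assumptions,*

$$\log\beta_{\rm Ros}=\frac{\log\lambda\,\log(1-\varepsilon)}{\log(A/\lambda)-\log(1-\varepsilon)}, \tag{12}$$

*and $\beta_{RT}>\beta_{\rm Ros}>\beta_{\rm MT}$.*

**Proof.** As $s$ runs from $0$ to $1$, the first term of the maximum in Eq. (11) decreases from $1$ to $1-\varepsilon$, and the second increases from $\lambda$ to $A\ge1$. The infimum is attained where they cross, which gives Eq. (12) and $\beta_{\rm Ros}<\lambda^{-1}$. Since $J<A/\lambda$, comparison with Eq. (8) gives $\beta_{RT}>\beta_{\rm Ros}$.

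Now take $s=(1-\lambda)/(\varepsilon+b)$, which lies in $(0,1)$ because $b\ge1-\lambda$. The weighted arithmetic–geometric mean inequality gives

$$(1-\varepsilon)^s<1-s\varepsilon=\beta_{\rm MT}^{-1},\qquad \lambda^{1-s}A^s\le\lambda^{1-s}(\lambda+b)^s<\lambda+sb=\beta_{\rm MT}^{-1}.$$

Hence $\beta_{\rm Ros}>\beta_{\rm MT}$. □

## 4. Bounds for shift coupling

Following Roberts and Rosenthal (1997), RT control ergodic averages through the mean of $T$. Part (i) below is their Theorem 4.1(i). Part (ii) is their Theorem 4.1(ii), with $\varepsilon^{-1}$ reduced to $(1-\varepsilon)/\varepsilon$.

**Theorem 4.1.** *Assume Eqs. (1) and (7), and let $\mu(V)<\infty$.*

(i) *For $1<\beta<\beta_{RT}$, put $K=[1-\beta(1-\varepsilon)]/[1-\theta(\beta)]$. Then for $n\ge1$,*

$$\mathsf P_\mu[T\ge n]\le K\mu(V)^{r(\beta)}\beta^{1-n},\qquad \mathsf E_\mu[T]\le\frac{K\beta\,\mu(V)^{r(\beta)}}{\beta-1}. \tag{13}$$

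*Moreover $K\ge1$, and both bounds hold with $K$ replaced by $1$.*

(ii) *The mean also satisfies*

$$\mathsf E_\mu[T]\le1+\frac{\log\mu(V)+\frac{1-\varepsilon}{\varepsilon}\log J_\varepsilon}{\log\lambda^{-1}}. \tag{14}$$

**Proof.** (i) From $J_\varepsilon\ge\lambda^{-1}$ we get $\beta(1-\varepsilon)\le\theta(\beta)<1$, so $K\ge1$. With $1$ in place of $K$, the first bound is Eq. (10) at time $n-1$. The second is its sum over $n\ge1$.

(ii) Let $\beta=\lambda^{-r}$ with $r>0$ small. By Jensen's inequality and Eq. (9),

$$\mathsf E_\mu[T]\log\beta\le\log H_\mu(\beta)\le\log\beta+r\log\mu(V)+g(r),\qquad g(r)=\log\frac{\varepsilon}{1-(1-\varepsilon)J_\varepsilon^{\,r}}.$$

Here $g(0)=0$ and $g'(0)=\varepsilon^{-1}(1-\varepsilon)\log J_\varepsilon$. Divide by $\log\beta=r\log\lambda^{-1}$ and let $r\downarrow0$. □

## 5. Application to convergence in total variation

Suppose that $P$ has an invariant probability measure $\pi$, and write $\|\nu-\pi\|=\sup_B|\nu(B)-\pi(B)|$. We use the coupling of Rosenthal (1995), as RT do.

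Let $P_2$ be the following kernel on $\mathsf X\times\mathsf X$. Outside $C\times C$ the two coordinates move independently according to $P$. On $C\times C$ they move to a common draw from $\varphi$ with probability $\varepsilon$, and otherwise move independently according to $R$.

**Theorem 5.1.** *Assume Eq. (1). Suppose that $h:\mathsf X\times\mathsf X\to[1,\infty)$ satisfies $P_2h\le\lambda_2h$ off $C\times C$, where $0<\lambda_2<1$, and that $A_2=\sup_{C\times C}P_2h<\infty$. Define $r(\cdot)$ and $\beta_{RT}$ from $\varepsilon$, $\lambda_2$ and $A_2$. If $(\mu\times\pi)(h)<\infty$, then for all $n\ge0$*

$$\|\mu P^n-\pi\|\le[(\mu\times\pi)(h)]^{r(\beta_{RT})}\,\beta_{RT}^{-n}. \tag{15}$$

**Proof.** The kernel $P_2$ satisfies Eq. (1) on $C\times C$, with $\varphi$ replaced by its image on the diagonal. Start the pair $(X_n,X_n')$ from $\mu\times\pi$, and let $T$ be its regeneration time. Each coordinate moves according to $P$, so $X_n\sim\mu P^n$ and $X_n'\sim\pi$. For every set $B$,

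$$\mathsf P[X_n\in B,\ T\le n]=\sum_{k=1}^n\mathsf P[T=k]\,\varphi P^{n-k}(B)=\mathsf P[X_n'\in B,\ T\le n].$$

Hence $\|\mu P^n-\pi\|\le\mathsf P[T>n]$. Apply Eq. (10) to $P_2$ with $\beta=\beta_{RT}$. □

When $J\ge1$, RT approximately optimise Eq. (13) over $\beta<\beta_{RT}$ for each $n$, and obtain $\beta_{RT}^{-n}$ multiplied by a factor linear in $n$. Since Eq. (10) holds at $\beta_{RT}$ itself, that optimisation is unnecessary. As Jerison (2019) observed for the tail of $T$, the linear factor can be dropped.
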